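\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\m{E}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Zero-rate codes for the stochastic Z-channel\\ and its relatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $E_M$ be the best error exponent of $M$ codewords on a discrete memoryless channel whose zero-error capacity is zero, and let $E_\infty$ be its limit. The $\Theta(\epsilon^{-3/2})$ theorem of Polyanskii and Zhang on adversarial Z-channel codes implies that $E_M-E_\infty=\Theta(M^{-2/3})$ on the stochastic Z-channel. On the binary symmetric channel the order is $M^{-1}$. We ask which channels share the law of the Z-channel.

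We answer this for \emph{regular} channels, whose optimal zero-rate input distribution is unique and uses every letter. All binary-input channels with distinct rows are regular. A regular channel obeys the $M^{-2/3}$ law if and only if its nonzero transition probabilities factor as $\alpha(a)\beta(y)$ with $\alpha$ nonconstant. Every other regular channel has either $E_M-E_\infty=\Theta(M^{-1})$ or $E_M-E_\infty=\Omega(M^{-1/3})$, and the likelihood ratios decide which. In the last case we do not determine the exact order. We prove the upper bound $\exp(-\Omega(\sqrt{\ln M}))$, and show that no single negative power of $M$ is an upper bound for all regular three-input channels.
\end{abstract}

\section{Introduction}

The Z-channel may turn a one into a zero, but never a zero into a one. Polyanskii and Zhang \cite{PZ} found that this asymmetry changes the size of optimal codes beyond the Plotkin point. The largest code correcting a fraction $1/4+\epsilon$ of asymmetric errors has $\Theta(\epsilon^{-3/2})$ words, against $\Theta(\epsilon^{-1})$ for symmetric errors. This paper asks how special that exponent is.

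Stochastic errors give a common setting in which the Z-channel can be compared with other channels. Let $W$ be a discrete memoryless channel with finite alphabets $\X$ and $\Y$, where $|\X|\ge2$. \emph{Throughout, the rows of $W$ are distinct and every two inputs have a common output.} The second condition says that the zero-error capacity is zero. Let $P_e(n,M)$ be the least average error probability of a code with $M$ words of length $n$, and put
$$E_M:=\lim_{n\to\infty}-\tfrac1n\ln P_e(n,M).$$
Shannon, Gallager and Berlekamp \cite{SGB,Ber} proved that $E_M$ decreases to
\begin{equation}\label{eq:Einf}
E_\infty:=\max_P P^\top BP,\qquad B_{ab}:=-\ln\sum_y\sqrt{W(y|a)W(y|b)},
\end{equation}
where $P$ ranges over the distributions on $\X$. Thus $E_\infty$ plays the role of the Plotkin point. We study the gap
$$\Delta_M:=E_M-E_\infty .$$

Suppose that each one is zeroed out independently with probability $\tau\in(0,1)$. The error exponent between two words is then $\ln(1/\tau)$ times their relative Z-distance (Remark~\ref{rem:Z}). So \cite{PZ} gives $\Delta_M=\Theta(M^{-2/3})$ for the stochastic Z-channel. \emph{Which other channels have this rate, and what rates can the rest have?} To our knowledge, the first question has not been considered before.

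\section{Overview of our results and techniques}

Let $\Y_{ab}$ be the set of outputs that have positive probability under both $a$ and $b$.

\begin{definition}[Three classes of channels]
The channel is \emph{curved} if for some $a,b$ the ratio $W(y|a)/W(y|b)$ is not constant on $\Y_{ab}$. It is a \emph{product channel} if there are positive functions $\alpha,\beta$ with $W(y|a)=\alpha(a)\beta(y)$ whenever $W(y|a)>0$. It is \emph{cyclic} if it is neither.
\end{definition}

A product channel is not curved, and its $\alpha$ is unique up to a scalar.

\begin{definition}[Regular channel]
An \emph{optimal input} is a maximizer in \eqref{eq:Einf}. The channel is \emph{regular} if it has only one optimal input and this input has full support.
\end{definition}

\begin{theorem}\label{thm:main}
Let $W$ be regular. The following hold as $M\to\infty$, with constants depending on $W$.
\begin{enumerate}
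\item If $W$ is curved, or is a product channel with constant $\alpha$, then $\Delta_M=\Theta(M^{-1})$.
\item If $W$ is a product channel with nonconstant $\alpha$, then $\Delta_M=\Theta(M^{-2/3})$.
\item If $W$ is cyclic, then $\Delta_M=\Omega(M^{-1/3})$ and $\Delta_M\le\exp(-\Omega(\sqrt{\ln M}))$.
\end{enumerate}
\end{theorem}

Hence $M^{-2/3}$ is the only rate strictly between $M^{-1}$ and $M^{-1/3}$ that a regular channel can have. Some hypothesis is needed for this: Remark~\ref{rem:half} gives a non-regular channel with rate $\Theta(M^{-1/2})$.

With two inputs, $P^\top BP=2B_{01}P(0)P(1)$, so the channel is regular. If it is not curved, merging outputs of equal likelihood ratio turns it into an erasure channel. This gives a complete answer for binary inputs.

\begin{corollary}
A binary-input channel has $\Delta_M=\Theta(M^{-2/3})$ if, after this merging, it is an erasure channel whose inputs have different erasure probabilities in $(0,1]$. Otherwise $\Delta_M=\Theta(M^{-1})$.
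\end{corollary}

The Z-channel is the case where one erasure probability equals $1$. Any positive probability of the reverse error makes it curved and restores the rate $M^{-1}$. An example of the third class is the ternary unilateral channel of \cite{SGB}, which sends $a\in\mathbb Z_3$ to $a+1$ with probability $\tau$ and to $a$ otherwise. It is regular and cyclic for $\tau\notin\{0,1/2,1\}$.

The proofs are organized as follows.
\begin{enumerate}
\item (Product channels, Sec.~\ref{sec:product}.) The exponent between two words is a symmetric distance plus the difference of their weights, for a suitable weight function. We slice codes by weight. Only uniqueness of the optimal input is needed here.
\item (Curved channels, Sec.~\ref{sec:curved}.) Asymmetry now gives only a quadratic gain. With three or more letters, it involves a skew-symmetric form as well as the weights. We show that each word is strongly correlated with only boundedly many others. A second-moment inequality then absorbs the gain from the skew form.
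\item (Upper bound for cyclic channels, Sec.~\ref{sec:cycub}.) Here the skew form gives a linear gain. A good code yields complex unit vectors whose inner products avoid a sector around the positive real axis. We bound their number by a polynomial that is negative outside the sector at all relevant scales.
\item (Construction for cyclic channels, Sec.~\ref{sec:cyccon}.) Purely imaginary inner products give only $M^{-1/2}$. To reach $M^{-1/3}$ we use Gauss sums that all have a negative sign, and average them over quadratic residues.
\item (Slower cyclic channels, Sec.~\ref{sec:slow}.) For each $\gamma>0$, a tree construction gives $\Delta_M=\Omega(M^{-\gamma})$ on some regular three-input channel.
\end{enumerate}
Theorem~\ref{thm:main} follows from Corollary~\ref{cor:simplex} and Theorems~\ref{thm:product}, \ref{thm:curved}, \ref{thm:cycub} and~\ref{thm:cyclb}.

\section{Relation to prior works}

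The convergence of $E_M$ was established in \cite{Ber,SGB}. That proof gives $\Delta_M=O(1/M)$ for pairwise reversible channels, which are those with $A=0$ in the notation of Sec.~\ref{sec:prelim}. For general channels it gives $O((\log\log M)^{-1/2})$. Bondaschi and Dalai \cite{BD} gave another proof of convergence, valid also for list decoding, based on Ramsey's theorem and a lemma of Koml\'os \cite{Kom}. Adversarial codes beyond the Plotkin point are studied in \cite{ABP,LLP,PZ,RYZ}. We use the following earlier ideas.
\begin{enumerate}
\item For the binary Z-channel, Theorem~\ref{thm:product} is the unique-decoding result of \cite{PZ}. Slices of growing width, and independent layers of different weights, are their ideas. We extend them to product channels, and show that no other regular channel has the same rate.
\item The Ramsey step in Lemma~\ref{lem:few} is Koml\'os's argument. We apply it only at a constant scale, so it affects only constants. Controlling negative inner products by positive ones is familiar from spherical codes; see Balla \cite{Bal}.
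\item The sums in Lemma~\ref{lem:gram} are $p$-ary versions of those behind Kasami's sequences \cite{Kas}. Codes whose large correlations are all negative go back to Sidelnikov \cite{Sid}. We also use Paley's matrices \cite{Pal}. Lemma~\ref{lem:real} is a form of Gaussian rounding, and Theorem~\ref{thm:cycub} is an instance of Delsarte's method \cite{DGS}.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Positive constants $c,C$ and all implied constants depend only on $W$. Distributions are viewed as vectors, and $e_a$ is the point mass at $a$. For a distribution $P$ on $\X^2$ we write $\ip PB=\sum_{a,b}P(a,b)B_{ab}$.

\subsection{Distances and configurations}

For $s\in[0,1]$ and a distribution $P$ on $\X^2$, put
$$\mu_{ab}(s):=-\ln\sum_{y\in\Y_{ab}}W(y|a)^{1-s}W(y|b)^s,\qquad D(P):=\max_{0\le s\le1}\sum_{a,b}P(a,b)\mu_{ab}(s).$$
A \emph{configuration} of size $M$ is a tuple of jointly distributed $\X$-valued random variables $\xi_1,\dots,\xi_M$. It models a random column of a code. Write $P_{ij}$ for the law of $(\xi_i,\xi_j)$. The \emph{margin} of the configuration is $\min_{i\ne j}D(P_{ij})-E_\infty$.

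\begin{lemma}[{\cite[Part I, Theorem 5, and Part II, Sec.~I]{SGB}}]\label{lem:sgb}
For $M\ge2$, the gap $\Delta_M$ is the largest margin of a configuration of size $M$.
\end{lemma}

Indeed, two words of joint type $P$ have Bayes error probability $\exp(-nD(P)+O(\sqrt n))$, and for fixed $M$ the worst pair determines the exponent. Our upper bounds on $\Delta_M$ will therefore be bounds on the size of a configuration of margin at least $\epsilon$, for small $\epsilon>0$.

\begin{remark}\label{rem:Z}
On the Z-channel, $\mu_{01}(s)=s\ln(1/\tau)$. Hence $D(P)=\ln(1/\tau)\max\{P(0,1),P(1,0)\}$ and $E_\infty=\frac14\ln(1/\tau)$.
\end{remark}

The matrix $B_{ab}=\mu_{ab}(1/2)$ is symmetric, zero on the diagonal and positive off it. The matrix $A_{ab}:=\frac12\mu_{ab}'(1/2)$ is antisymmetric, since $\mu_{ba}(s)=\mu_{ab}(1-s)$.

The quantity $-\mu_{ab}''(s)$ is the variance of the log-likelihood ratio under a positive distribution on $\Y_{ab}$. So $\mu_{ab}''<0$ on $[0,1]$, unless the likelihood ratio is a constant $\rho_{ab}$. In that case $\mu_{ab}$ is affine and $A_{ab}=\frac12\ln\rho_{ab}$. Concavity gives
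\begin{equation}\label{eq:tangent}
\ip PB\le D(P)\le\ip PB+|\ip PA|,
\end{equation}
with equality on the right if $W$ is not curved.

Suppose that $W$ is not curved and that $A_{a_1a_2}+A_{a_2a_3}+A_{a_3a_1}=0$ for all triples. Fix $a_0$ and put $\alpha(a)=\rho_{aa_0}$. Then $\rho_{ab}=\alpha(a)/\alpha(b)$, so $W$ is a product channel. Hence every cyclic channel has a triple with
\begin{equation}\label{eq:cycle}
(e_{a_1}-e_{a_3})^\top A(e_{a_2}-e_{a_3})=A_{a_1a_2}+A_{a_2a_3}+A_{a_3a_1}\ne0 .
\end{equation}

\begin{remark}\label{rem:pair}
Let $B$ be symmetric with zero diagonal and $A$ antisymmetric, with $B_{ab}-A_{ab}>\ln(|\X|-1)$ for all $a\ne b$. Then $(B,A)$ comes from a channel that is not curved. Give each pair $\{a,b\}$ an output reached only from $a$ and $b$, with $W(\{a,b\}|a)=e^{A_{ab}-B_{ab}}$. Send the remaining mass of each input to a private output.
\end{remark}

\subsection{Geometry near the optimal input}

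Let $Q$ be an optimal input. The first-order conditions give $(BQ)_a\le E_\infty$, with equality on the support of $Q$. Let $\T$ be the set of letters where equality holds; we call them \emph{tight}.

\begin{lemma}\label{lem:growth}
If $Q$ is the only optimal input, then every distribution $P$ on $\X$ satisfies
$$E_\infty-P^\top BP\ge c\big(\|P-Q\|^2+P(\X\setminus\T)\big).$$
\end{lemma}
\begin{proof}
Write $P=Q+u$. The left side equals $F(u):=\ell(u)-u^\top Bu$, where
$$\ell(u):=2\sum_{a\notin\T}\big(E_\infty-(BQ)_a\big)u(a)\ge cP(\X\setminus\T).$$
Let $t_0$ be the least positive entry of $Q$. By uniqueness and compactness, $F(u)\ge c$ whenever $\|u\|\ge t_0$. If $0<\|u\|<t_0$, put $\lambda=t_0/\|u\|>1$. Then $Q+\lambda u$ is a distribution, and $\ell(u)\ge0$ gives $\lambda^2F(u)\ge F(\lambda u)\ge c$. So $F(u)\ge c\|u\|^2$ in all cases. Finally, $\ell(u)=F(u)+u^\top Bu\le CF(u)$.
\end{proof}

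Now let $W$ be regular. Every letter is tight, so Lemma~\ref{lem:growth} shows that $-u^\top Bv$ is an inner product on the space $V$ of vectors with zero sum. Given a configuration, let $\mathcal H$ be the Hilbert space of $V$-valued functions of $(\xi_1,\dots,\xi_M)$, with $\ip x{x'}=-\E[x^\top Bx']$. Define
$$x_i:=e_{\xi_i}-Q,\qquad X_{ij}:=\ip{x_i}{x_j},\qquad Y_{ij}:=\E[x_i^\top Ax_j],\qquad w_i:=\E[x_i^\top AQ].$$
Expanding $e_{\xi_i}=Q+x_i$ gives $X_{ii}=E_\infty$ and
\begin{equation}\label{eq:dict}
\ip{P_{ij}}B=E_\infty-X_{ij},\qquad \omega_{ij}:=\ip{P_{ij}}A=w_i-w_j+Y_{ij}.
\end{equation}
We can write $w_i=\ip{x_i}h$ and $Y_{ij}=\ip{x_i}{Tx_j}$, where $\|h\|\le C$ and $T$ is skew-adjoint. The norm of $T$ is at most a constant $\kappa>0$ depending only on $W$. The operator $I+\ii T/\kappa$ is positive semidefinite, and therefore
\begin{equation}\label{eq:psd}
X+\ii Y/\kappa\succeq0 .
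\end{equation}

\subsection{From Gram matrices to configurations}

The next lemma holds for every channel and underlies all our constructions.

\begin{lemma}\label{lem:real}
Let $u,v\in V$, and let $P_1,\dots,P_M$ be distributions with $P_i\ge|u|+|v|$ entrywise. Let $G$ be an $M\times M$ Hermitian positive semidefinite matrix with unit diagonal. There is a configuration such that, for $i\ne j$,
\begin{align*}
\ip{P_{ij}}B&=P_i^\top BP_j-\sigma\sinh(\operatorname{Re}G_{ij}),&\sigma&:=-e^{-1}(u^\top Bu+v^\top Bv),\\
\ip{P_{ij}}A&=P_i^\top AP_j+\nu\sinh(\operatorname{Im}G_{ij}),&\nu&:=2e^{-1}u^\top Av.
\end{align*}
\end{lemma}
\begin{proof}
Take centered Gaussian vectors $g,g'\in\mathbb R^M$ with joint covariance matrix
$$\begin{pmatrix}\operatorname{Re}G&\operatorname{Im}G\\-\operatorname{Im}G&\operatorname{Re}G\end{pmatrix}\succeq0 .$$
Given $g$ and $g'$, draw the $\xi_i$ independently, with laws $P_i+u\sin g_i+v\sin g_i'$. The sines have mean zero. For standard Gaussians $Z,Z'$ with correlation $\rho$,
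$$\E[\sin Z\sin Z']=\tfrac12\E[\cos(Z-Z')-\cos(Z+Z')]=e^{-1}\sinh\rho .$$
Hence
$$P_{ij}=P_iP_j^\top+e^{-1}\sinh(\operatorname{Re}G_{ij})(uu^\top+vv^\top)+e^{-1}\sinh(\operatorname{Im}G_{ij})(uv^\top-vu^\top).$$
Both formulas follow, since $B$ is symmetric and $A$ is antisymmetric.
\end{proof}

We will use that $t\le\sinh t\le2t$ on $[0,1]$.

\begin{corollary}\label{cor:simplex}
Every channel has $\Delta_M=\Omega(1/M)$.
\end{corollary}
\begin{proof}
Since $E_\infty>0$, an optimal input $Q$ uses two distinct letters $a,b$. Take $P_i=Q$, $v=0$, and let $u$ be a small positive multiple of $e_a-e_b$. Then $\sigma>0$. With $G_{ij}=-1/(M-1)$ for $i\ne j$, the margin is at least $\sigma/M$ by \eqref{eq:tangent}.
\end{proof}

\section{Product channels}\label{sec:product}

\begin{theorem}\label{thm:product}
Let $W$ be a product channel with a unique optimal input $Q$. If $\alpha$ is nonconstant on the tight letters, then $\Delta_M=\Theta(M^{-2/3})$. Otherwise $\Delta_M=\Theta(M^{-1})$.
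\end{theorem}

Put $\phi=\frac12\ln\alpha$, and scale $\alpha$ so that $Q^\top\phi=0$. Then $A_{ab}=\phi(a)-\phi(b)$. With the weights $w_i=\E\phi(\xi_i)$, we get
\begin{equation}\label{eq:product}
D(P_{ij})=\ip{P_{ij}}B+|w_i-w_j| .
\end{equation}

\subsection{Upper bound}

Let $r=1$ if $\alpha$ is constant on $\T$, and $r=2$ otherwise. In the first case $\phi$ vanishes on $\T$. In both cases Lemma~\ref{lem:growth} gives a constant $c_0>0$ with
$$P^\top BP\le E_\infty-c_0|P^\top\phi|^r\quad\text{for all }P .$$

Take a configuration of margin at least $\epsilon$. Let $I$ be an interval at distance $s\ge0$ from the origin, of length at most $\eta:=(\epsilon+c_0s^r)/2$. Suppose that $m\ge1$ indices have $w_i\in I$, and let $\hat P$ be the empirical distribution of their letters $\xi_i$. The mean of $\hat P^\top\phi$ lies in $I$. Summing \eqref{eq:product} over pairs of these indices and using Jensen's inequality gives
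$$m(m-1)(E_\infty+\epsilon-\eta)\le m^2\,\E[\hat P^\top B\hat P]\le m^2(E_\infty-c_0s^r)=m^2(E_\infty+\epsilon-2\eta).$$
Therefore
\begin{equation}\label{eq:slice}
m\le(E_\infty+\epsilon)/\eta .
\end{equation}

Put $s_0=\epsilon^{1/r}$. The range $|w|\le s_0$ is covered by $O(s_0^{1-r})$ such intervals, each holding $O(s_0^{-r})$ indices. The weights are bounded. For each $s=2^ks_0\le\max|\phi|$, the range $s\le|w|\le2s$ is covered by $O(s^{1-r})$ intervals, each holding $O(s^{-r})$ indices. Summing over $k\ge0$ gives $M=O(s_0^{1-2r})$. This is $O(\epsilon^{-1})$ for $r=1$ and $O(\epsilon^{-3/2})$ for $r=2$.

\subsection{Construction}

The case $r=1$ is covered by Corollary~\ref{cor:simplex}. If $r=2$, some tight letter $a_0$ has $\phi(a_0)\ne0$. Put $Q_\theta=(1-\theta)Q+\theta e_{a_0}$. By tightness,
$$Q_\theta^\top BQ_{\theta'}=E_\infty(1-\theta\theta'),\qquad Q_\theta^\top\phi=\theta\phi(a_0).$$
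Choose $u$ as in Corollary~\ref{cor:simplex}, with $|u|\le Q/2$, and take $v=0$. For a large integer $m$, put $\theta_k=k\sigma/(m|\phi(a_0)|)$. Use all integers $k\ge0$ with $E_\infty\theta_k^2\le\sigma/(2m)$. There are $\Theta(\sqrt m)$ of them, and they satisfy $\theta_k\le1/2$.

Layer $k$ consists of $m$ indices with $P_i=Q_{\theta_k}$. Let $G_{ij}=-1/(m-1)$ for distinct indices of one layer, and $G_{ij}=0$ across layers. Apply Lemma~\ref{lem:real}. Every pair has $P_i^\top BP_j\ge E_\infty-\sigma/(2m)$. A pair within a layer gains at least $\sigma/m$ from $G_{ij}$. A pair from different layers gains at least $\sigma/m$ from the weight term in \eqref{eq:product}. So the size is $\Theta(m^{3/2})$ and the margin is at least $\sigma/(2m)$. This proves Theorem~\ref{thm:product}.\hfill$\square$

\begin{remark}
In the $k$-ary Z-channel, each nonzero letter becomes $0$ with probability $\tau$ and is otherwise unchanged. It is a product channel, and $P^\top BP=\ln(1/\tau)\sum_{a\ne0}P(a)(1-P(a))$. For $k\ge3$, the only optimal input is uniform on the nonzero letters, and $0$ is tight only if $k=3$. So the rate is $M^{-2/3}$ for $k=2,3$, and $M^{-1}$ for $k\ge4$.
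\end{remark}

\begin{remark}\label{rem:half}
Without uniqueness, \eqref{eq:slice} still holds with $c_0=0$. Hence every product channel has $\Delta_M=O(M^{-1/2})$, and this order is attained. Take $\X=\{0,1\}^2$, let $B$ be three times the Hamming distance, and let $\phi(a)\in\{0,1\}$ be the parity of $a$. Remark~\ref{rem:pair} supplies a product channel with $A_{ab}=\phi(a)-\phi(b)$. For $0\le\theta\le1/2$, let $Q_\theta$ give mass $(1+\theta)/4$ to each odd letter and $(1-\theta)/4$ to each even one. Then $Q_\theta^\top BQ_{\theta'}=3=E_\infty$ for all $\theta,\theta'$. With $|u|\le1/8$, the construction can use $\Theta(m)$ layers at weight spacing $\sigma/m$. Thus $\Delta_M=\Theta(M^{-1/2})$.
\end{remark}

\section{Curved channels}\label{sec:curved}

The lower bound is Corollary~\ref{cor:simplex}. For the upper bound, we first show that few words can lean in a common direction.

\begin{lemma}\label{lem:few}
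Let $W$ be regular and $\delta>0$. There is $K=K(W,\delta)$ with the following property. For every configuration of nonnegative margin and every $f\in\mathcal H$ with $\|f\|\le1$, at most $K$ indices satisfy $|\ip{x_i}f|\ge\delta$.
\end{lemma}
\begin{proof}
By symmetry it suffices to count the indices with $\ip{x_i}f\ge\delta$. Fix a large integer $m$. Colour each pair $i<j$ of these indices by $(\lfloor mX_{ij}\rfloor,\lfloor m\omega_{ij}\rfloor)$. The number of colours is bounded in terms of $m$ and $W$. If there are sufficiently many indices, Ramsey's theorem gives a monochromatic set of $2m$ of them. Let $X^*$ and $\omega^*$ be the values on one of its pairs.

Let $y$ and $z$ be the averages of $x_i$ over the first and last $m$ indices of this set. Each of $\|y\|^2$, $\|z\|^2$ and $\ip yz$ equals $X^*+O(1/m)$. Hence $\|y-z\|=O(m^{-1/2})$. Since $\ip z{Tz}=0$, the average of $\omega_{ij}$ between the two halves is
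$$\ip{y-z}h+\ip y{Tz}=\ip{y-z}{h+Tz}=O(m^{-1/2}).$$
Thus $\omega^*=O(m^{-1/2})$. The margin is nonnegative, so \eqref{eq:tangent} and \eqref{eq:dict} give $X^*\le|\omega^*|$. We conclude that $\delta^2\le\|y\|^2=O(m^{-1/2})$. This fails once $m$ is large in terms of $W$ and $\delta$.
\end{proof}

\begin{theorem}\label{thm:curved}
A regular curved channel has $\Delta_M=O(1/M)$.
\end{theorem}
\begin{proof}
Take a configuration of margin at least $\epsilon$. Fix letters $a,b$ with $\mu_{ab}''\le-c$ on $[0,1]$.

\textbf{The gain is quadratic.} Call an ordered pair $(i,j)$ \emph{exceptional} if $i=j$ or $P_{ij}(a,b)<Q(a)Q(b)/2$. For any other pair, the function maximized in $D(P_{ij})$ has second derivative at most a negative constant. Its derivative at $1/2$ is $2\omega_{ij}$. So $D(P_{ij})\le\ip{P_{ij}}B+C\omega_{ij}^2$. By \eqref{eq:dict}, there is a constant $C_1$ with
\begin{equation}\label{eq:quad}
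X_{ij}+\epsilon\le C_1\big((w_i-w_j)^2+Y_{ij}^2\big).
\end{equation}

\textbf{Few pairs are exceptional.} We have
$$P_{ij}(a,b)-Q(a)Q(b)=Q(b)\,\E x_i(a)+Q(a)\,\E x_j(b)+\E[x_i(a)x_j(b)].$$
For an exceptional pair with $i\ne j$, one of the three terms exceeds $Q(a)Q(b)/6$ in absolute value. The first two are fixed bounded linear functionals of $x_i$ and of $x_j$. For each fixed $i$, the third is a linear functional of $x_j$ of norm $O(1)$. By Lemma~\ref{lem:few}, any $m$ indices span only $O(m)$ exceptional pairs.

Put $\delta=1/(4C_1\kappa^2)$. The same lemma shows that any $m$ indices span only $O(m)$ pairs with $|X_{ij}|>\delta$.

\textbf{One slice.} Consider $m$ indices whose $w_i$ lie in an interval of length $\lambda$, at distance $s$ from the origin. All sums below run over ordered pairs of these indices, including the diagonal. If $\bar x$ is the average of their $x_i$, then $|\ip{\bar x}h|\ge s$. So, for a constant $c_1>0$,
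\begin{equation}\label{eq:mean}
\sum X_{ij}=m^2\|\bar x\|^2\ge c_1m^2s^2\ge0 .
\end{equation}
The entrywise square of the matrix in \eqref{eq:psd} is positive semidefinite, by the Schur product theorem. Summing its entries gives
\begin{equation}\label{eq:second}
\sum Y_{ij}^2\le\kappa^2\sum X_{ij}^2\le\frac1{4C_1}\sum|X_{ij}|+O(m).
\end{equation}
By \eqref{eq:mean} and then \eqref{eq:quad},
$$\sum|X_{ij}|\le2\sum\max(X_{ij},0)\le2C_1\Big(m^2\lambda^2+\sum Y_{ij}^2\Big)+O(m).$$
Substituting this into \eqref{eq:second} yields $\sum Y_{ij}^2\le m^2\lambda^2+O(m)$. Now sum \eqref{eq:quad} and use \eqref{eq:mean} again:
$$m^2(\epsilon+c_1s^2)\le2C_1m^2\lambda^2+O(m).$$
Therefore $m=O(1/(\epsilon+s^2))$ whenever $4C_1\lambda^2\le\epsilon+c_1s^2$.

\textbf{All slices.} A bounded number of such intervals covers the range $|w|\le\sqrt\epsilon$. The same holds for each range $2^k\sqrt\epsilon\le|w|\le2^{k+1}\sqrt\epsilon$. Hence $M=O(\sum_{k\ge0}4^{-k}/\epsilon)=O(1/\epsilon)$.
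\end{proof}

\section{Cyclic channels}

\subsection{Upper bound}\label{sec:cycub}

\begin{theorem}\label{thm:cycub}
Every regular channel has $\Delta_M\le\exp(-\Omega(\sqrt{\ln M}))$.
\end{theorem}
\begin{proof}
Take a configuration of margin at least $\epsilon$. The $w_i$ are bounded, so $m\ge c\epsilon M$ of them lie in one interval of length $\epsilon/2$. On these indices put $G=(X+\ii Y/\kappa)/E_\infty$. This matrix is positive semidefinite with unit diagonal. By \eqref{eq:tangent} and \eqref{eq:dict}, each off-diagonal entry $z=re^{\ii\varphi}$ satisfies
$$\operatorname{Re}z+\epsilon/(2E_\infty)\le\kappa|\operatorname{Im}z|.$$
Consequently
\begin{equation}\label{eq:sector}
\eta:=\frac{\epsilon}{2E_\infty(1+\kappa)}\le r\le1,\qquad\theta:=\arctan\frac1\kappa\le|\varphi|\le\pi .
\end{equation}

The Fej\'er kernel $F_N(\varphi)=1+2\sum_{l=1}^N(1-\frac l{N+1})\cos l\varphi$ is at most $1/((N+1)\sin^2(\varphi/2))$. Fix $N$ so that $F_N\le1/2$ for $\theta\le|\varphi|\le\pi$. Then
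$$\Lambda(\varphi):=2(F_N(\varphi)-1)=\sum_{l=1}^N\Lambda_l\cos l\varphi$$
has nonnegative coefficients. It is at most $-1$ on that range, and $|\Lambda|\le2N$ everywhere.

Fix an integer $k$ with $3^k\ge4N$. Put $J=\lceil\log_2(1/\eta)\rceil$ and
$$R(r):=r^N\prod_{j=0}^J(1+2^jr)^k=\sum_{t\ge N}R_tr^t .$$
If $\eta\le r\le1$, then $1\le2^jr\le2$ for some $j\le J$. Hence $|R(-r)|\le3^{-k}R(r)$. Define
$$f(re^{\ii\varphi}):=R(r)\Lambda(\varphi)+R(-r)\Lambda(\varphi+\pi)=2\sum_{t\equiv l\ (\mathrm{mod}\ 2)}R_t\Lambda_l\operatorname{Re}\big(z^{(t+l)/2}\bar z^{(t-l)/2}\big).$$
All exponents are nonnegative integers, because $t\ge N\ge l$. The Schur product theorem therefore gives $\sum_{i,j}f(G_{ij})\ge0$.

On the region \eqref{eq:sector} we have $f\le-R(r)/2\le-\eta^N/2$. Also $f(1)\le4NR(1)=\exp(O(J^2))$. It follows that $m-1\le2\eta^{-N}f(1)$. Thus $M\le\exp(O(\ln^2(1/\epsilon)))$, which is the claim.
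\end{proof}

\subsection{Construction}\label{sec:cyccon}

Let $W$ be regular and cyclic. By \eqref{eq:cycle}, there are $u,v\in V$ with $u^\top Av>0$. Scale them so that $|u|+|v|\le Q$. The constants $\sigma$ and $\nu$ of Lemma~\ref{lem:real} are then positive. Taking all $P_i=Q$ and using equality in \eqref{eq:tangent}, we obtain
\begin{equation}\label{eq:gain}
D(P_{ij})-E_\infty=\nu\,|\sinh\operatorname{Im}G_{ij}|-\sigma\sinh\operatorname{Re}G_{ij}.
\end{equation}
The ratio $\nu/\sigma$ may be very small. So we look for many vectors whose inner products are all negative or nearly imaginary.

\begin{lemma}\label{lem:gram}
Let $p\equiv3\pmod4$ be prime and let $q$ be a power of $p$. There is a Hermitian positive semidefinite matrix of order $q^3$, with unit diagonal, whose off-diagonal entries lie in
$$\frac1{2q}\left\{-1,\ \frac{1\pm\ii\sqrt p}{p-1},\ \pm\frac{\ii}{\sqrt p}\right\}.$$
\end{lemma}
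\begin{proof}
Let $\psi(x)=\exp(2\pi\ii\operatorname{Tr}_{\F_q/\F_p}(x)/p)$, and let $\mathcal R$ be the set of nonzero squares in $\F_p$. For $(x,y)\in\F_q\times\F_{q^2}$, define a function on $\mathcal R\times\F_{q^2}$ by
$$f_{x,y}(z,t):=\psi\big(z(xt^{q+1}+yt+y^qt^q)\big).$$
Let $G^{(1)}$ be the Gram matrix of these functions under the uniform measure. Its entry at two indices with difference $(x,y)$ is the mean of $f_{x,y}$.

If $x=0$ and $y\ne0$, the mean is $0$, since $t\mapsto yt+y^qt^q$ is a linear map onto $\F_q$. If $x\ne0$, then
$$xt^{q+1}+yt+y^qt^q=x(t+y^q/x)^{q+1}-y^{q+1}/x .$$
The norm $t\mapsto t^{q+1}$ takes each nonzero value of $\F_q$ exactly $q+1$ times. So $\sum_t\psi(zxt^{q+1})=1-(q+1)=-q$ for every $z\in\mathcal R$. The mean of $f_{x,y}$ is therefore
$$-\frac1q\cdot\frac1{|\mathcal R|}\sum_{z\in\mathcal R}e^{2\pi\ii zd/p},\qquad d:=-\operatorname{Tr}_{\F_q/\F_p}(y^{q+1}/x).$$
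The average over $\mathcal R$ is $1$ if $d=0$. Otherwise it is $(-1\pm\ii\sqrt p)/(p-1)$, by the quadratic Gauss sum.

It remains to separate indices with the same first coordinate. They form $q$ groups of size $q^2$. Let $\chi$ be the quadratic character of the field with $pq^2\equiv3\pmod4$ elements. The Paley matrix $S=(\chi(t-t'))_{t,t'}$ is antisymmetric, has off-diagonal entries $\pm1$, and has operator norm $\sqrt p\,q$. Hence $I+\ii S/(\sqrt p\,q)\succeq0$. Let $G^{(2)}$ be block diagonal, with a principal submatrix of this matrix of order $q^2$ on each group. Then $(G^{(1)}+G^{(2)})/2$ has the required entries.
\end{proof}

\begin{theorem}\label{thm:cyclb}
A regular cyclic channel has $\Delta_M=\Omega(M^{-1/3})$.
\end{theorem}
\begin{proof}
Fix a prime $p\equiv3\pmod4$ with $\nu\sqrt p\ge3\sigma$. For the three kinds of entries in Lemma~\ref{lem:gram}, the right side of \eqref{eq:gain} is at least
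$$\frac\sigma{2q},\qquad\frac{\nu\sqrt p-2\sigma}{2(p-1)q},\qquad\frac\nu{2\sqrt p\,q},$$
respectively. So there is a configuration of size $q^3$ and margin $\Omega(1/q)$. Given $M\ge2$, take the least power $q$ of $p$ with $q^3\ge M$, and keep $M$ indices. Then $q\le pM^{1/3}$, as required.
\end{proof}

\subsection{Construction of slower channels}\label{sec:slow}

\begin{theorem}\label{thm:slow}
For every $\gamma>0$, some regular cyclic channel with three inputs has $\Delta_M=\Omega(M^{-\gamma})$.
\end{theorem}
\begin{proof}
In the setting of \eqref{eq:gain}, put $\delta=4\sigma/\nu$. We first show that $\Delta_M=\Omega(M^{-\log_2(1+\delta)})$.

Use the index set $\{0,1\}^k$. For each binary string $\pi$ of length $l<k$, let $f_\pi$ be the vector equal to $1$ on indices beginning with $\pi0$, to $\ii$ on those beginning with $\pi1$, and to $0$ elsewhere. Put
$$\lambda_l:=\delta(1+\delta)^{l-k},\qquad G:=(1+\delta)^{-k}I+\sum_{l=0}^{k-1}\lambda_l\sum_{|\pi|=l}f_\pi f_\pi^* .$$
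This matrix is positive semidefinite with unit diagonal. If the longest common prefix of $i\ne j$ has length $l$, then
$$|\operatorname{Im}G_{ij}|=\lambda_l,\qquad0\le\operatorname{Re}G_{ij}=\sum_{l'<l}\lambda_{l'}\le\lambda_l/\delta .$$
So \eqref{eq:gain} is at least $(\nu-2\sigma/\delta)\lambda_l\ge\nu\lambda_0/2$. Taking $k=\lceil\log_2M\rceil$ proves the claim.

It remains to make $\delta$ small. For $t\ge1$, apply Remark~\ref{rem:pair} with
$$B_{12}=1,\quad B_{13}=B_{23}=2t,\qquad A_{12}=0,\quad A_{23}=A_{31}=t .$$
The channel is cyclic, since $A_{12}+A_{23}+A_{31}\ne0$. For fixed $x=P(1)+P(2)$, the form $P^\top BP$ is largest only when $P(1)=P(2)$. Its value there is $x^2/2+4tx(1-x)$, which has the unique maximizer $x=4t/(8t-1)\in(0,1)$. So the channel is regular.

Take $u=\zeta\sqrt t\,(e_2-e_1)$ and $v=\zeta(e_3-e_2)$, with $\zeta>0$ small. Then $\sigma=6e^{-1}\zeta^2t$ and $\nu=4e^{-1}\zeta^2t^{3/2}$. Hence $\delta=6/\sqrt t$, and $\log_2(1+\delta)\le\gamma$ for large $t$.
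\end{proof}

\section{Open problems}
\begin{enumerate}
\item Our bounds for cyclic channels do not match. Does each regular channel satisfy $\Delta_M=O(M^{-\gamma})$ for some $\gamma=\gamma(W)>0$? Is $M^{-1/3}$ the true order for the ternary unilateral channel when $\tau\ne1/2$ is close to $1/2$?
\item Without regularity, the exact exponents $1$, $2/3$ and $1/2$ all occur. Is any other exponent in $(1/3,1]$ possible?
\item For the Z-channel, the exponent found in \cite{PZ} is the same for every list size. Is there a counterpart of Theorem~\ref{thm:main} for list decoding?
\end{enumerate}

\end{document}
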